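# The Assignment-Based RLT Hierarchy Is an Approximation Scheme for the Traveling Salesman Problem in Planar Digraphs of Bounded Asymmetry, Doubling Metrics, and Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Driscoll (1995) applied part of the first level of the Reformulation-Linearization Technique (RLT) to the quadratic assignment formulation of the Traveling Salesman Problem (TSP). He observed no gain in the bound and left a complete application for later study. It is shown here that the complete hierarchy is an approximation scheme. For every $\varepsilon>0$, a level independent of the number of cities gives at least $1-\varepsilon$ times the optimal tour length in three settings:

- asymmetric problems on all vertices of a planar digraph, when opposite distances differ by a bounded factor;
- symmetric metrics of bounded doubling dimension;
- symmetric problems on any set of vertices of a weighted graph that excludes a fixed minor.

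The relaxation has polynomial size, and its constraints do not depend on the distances. In particular, the optimal length in the asymmetric setting can be approximated to any fixed accuracy in polynomial time. The same guarantees hold for the inequalities obtained by shrinking the cities into boundedly many groups, known as local cuts. The level given by the proofs is very large.

# CHAPTER 1. Introduction

Exact methods for discrete optimization depend on tight linear programming relaxations, and RLT produces such relaxations automatically. Its last level is the convex hull, but only its fixed levels have polynomial size. For a structured problem, one therefore wants to know how much of the integrality gap a fixed level must close.

Driscoll (1995) studied this matter for several formulations of the asymmetric TSP. His selected first-level products for the quadratic assignment formulation only matched the standard 3-index bound in his experiments. In Section 4.5 he suggested that the complete first level might expose further structure. We will see that it adds only the two-city subtour constraints, whereas higher fixed levels close almost the whole gap on broad classes of instances.

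## 1.1. Scope and contributions

A *distance matrix* $d$ on $n\ge4$ cities is nonnegative, has zero diagonal, and satisfies the triangle inequality. It need not be symmetric. Let $\operatorname{tsp}(d)$ be the optimal tour length. Let $z_r(d)$ be the bound from level $r$ of RLT applied to the quadratic assignment formulation. This linear program, stated in Chapter 2, has size $n^{O(r)}$.

Suppose that the cities can be divided into at most $k$ groups so that a distance matrix $d'$ vanishes within each group. We then call
$$\sum_{j\ne l}d'_{jl}u_{jl}\ \ge\ \operatorname{tsp}(d')$$
a *$k$-city inequality*. Let $P_k$ be the set of nonnegative circulations $u$ on the complete digraph of cities that satisfy all $k$-city inequalities.

**Theorem 1 (Approximation at a Fixed Level).** *Fix $\varepsilon>0$ and one of the following classes of distance matrices.*

*(a) The cities are all the vertices of a strongly connected planar digraph with nonnegative arc lengths, $d$ is the shortest path distance, and $d_{jl}\le\beta d_{lj}$ for all $j,l$.*

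*(b) The matrix $d$ is symmetric, and every ball is covered by $\kappa$ balls of half its radius.*

*(c) The cities are any vertices of a connected undirected graph with nonnegative edge lengths and no $K_\sigma$ minor, and $d$ is the shortest path distance.*

*There is an integer $k$, depending only on $\varepsilon$ and on $\beta$, $\kappa$ or $\sigma$, such that every $d$ in the class satisfies*
$$(1-\varepsilon)\operatorname{tsp}(d)\ \le\ \min_{u\in P_k}d\cdot u\ \le\ z_{k+1}(d)\ \le\ \operatorname{tsp}(d).$$

Class (a) allows one-way streets, provided that return trips are not arbitrarily longer. Class (b) includes every normed space of fixed dimension.

The proof rests on three results.

1. If all minimal cuts of a network are small, any cost vector is an average of cost vectors supported on boundedly many edges, with a small additive loss in the mean optimum (Chapter 3).
2. In a graph excluding a fixed minor, all large minimal cuts can be removed by contracting a small fraction of the edges (Chapter 4).
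3. In a planar network, a distribution on directed tours of the contracted graph can be turned into one tour of the original graph, at an extra cost that is small in class (a) (Chapter 6).

## 1.2. Historical background

**1.2.1. Relaxations.** RLT is due to Sherali and Adams (1990). Its version for special structures appears in Driscoll (1995) and in Sherali, Adams and Driscoll (1998). Adams and Johnson (1994) studied its first level for the quadratic assignment problem.

For the TSP, the published analyses of hierarchies are mostly negative. Cheung (2005) showed that the gap of the subtour relaxation stays at least $4/3-o(1)$ through $o(n)$ rounds of the semidefinite Lovász–Schrijver procedure. Cheriyan, Gao, Georgiou and Singla (2014) proved Sherali–Adams gaps for arc formulations of the asymmetric problem. Gutekunst and Williamson (2019) proved unbounded gaps for semidefinite relaxations derived from the quadratic assignment formulation.

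Pelleriti and Pokutta (2026) showed that a distance-independent linear or semidefinite formulation needs exponential size to approximate the general metric TSP within $1.0088$. Some restriction on $d$ is therefore necessary in Theorem 1.

**1.2.2. Cuts from small instances.** Inequalities obtained by shrinking are used computationally in the local cuts of Applegate, Bixby, Chvátal and Cook (2001) and the small instance relaxations of Reinelt and Wenger (2004). Carr (2004) separated classes of lifted inequalities in polynomial time by fixing one representative city in each group. Proposition 1 below uses the same device.

Goemans (1995) bounded the improvement obtainable from the classical families of inequalities. Pegden and Sevekari (2020) showed that combs of bounded size leave a gap on random Euclidean instances. The groups in a $k$-city inequality may be arbitrarily large.

**1.2.3. Approximation schemes.** Dynamic programming schemes are known for classes (b) and (c). They began with the planar and Euclidean cases; see Arora (1998), Mitchell (1999), Rao and Smith (1998), and Klein (2008). Bartal, Gottlieb and Krauthgamer (2012) treated doubling metrics, and Cohen-Addad, Filtser, Klein and Le (2020) gave an efficient scheme for class (c).

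These algorithms build a decomposition from the given distances. We use their spanners and decompositions only in the analysis of one fixed linear program.

For class (a) we know of no earlier approximation scheme, even for the optimal value. Constant factors are known without any bound on asymmetry, by Oveis Gharan and Saberi (2011) for planar digraphs and by Svensson, Tarnawski and Végh (2020) in general.

## 1.3. Organization

Chapter 2 derives the $k$-city inequalities from RLT. Chapters 3 and 4 contain the results common to all three classes. Chapter 5 treats the symmetric classes, and Chapter 6 the asymmetric class. Chapter 7 concludes.

# CHAPTER 2. RLT for the Quadratic Assignment Formulation

## 2.1. Constructing the relaxations

Let $\xi_{tj}=1$ if city $j$ occupies position $t$, where positions are taken modulo $n$. The problem is to minimize $\sum_t\sum_{j\ne l}d_{jl}\xi_{tj}\xi_{t+1,l}$ over permutation matrices $\xi$.

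For a set $A$ of position–city pairs, let $w_A$ linearize $\prod_{(t,j)\in A}\xi_{tj}$. Put $w_A=0$ if two distinct pairs of $A$ share a position or a city. Level $r\ge1$ has variables $w_A\ge0$ for $|A|\le r+1$, with $w_\emptyset=1$, and constraints
$$\sum_{j}w_{A\cup\{(t,j)\}}=w_A\quad\forall t,\qquad \sum_{t}w_{A\cup\{(t,j)\}}=w_A\quad\forall j,\qquad |A|\le r. \tag{1}$$
This is the construction in Example 7 of Driscoll (1995, Chapter 3). The *arc vector* of $w$ is
$$u_{jl}=\sum_t w_{\{(t,j),(t+1,l)\}},$$
and $z_r(d)$ is the minimum of $d\cdot u$. Every tour is feasible, so $z_r(d)\le\operatorname{tsp}(d)$.

**Proposition 1.** *Let $u$ be an arc vector at level $k+1$, and let $L$ be a nonempty set of at most $k$ cities. Then $u$ is the expected vector of arc counts of a random closed walk with $n$ steps that always visits all of $L$. In particular, $u\in P_k$.*

**Proof.** Let $A$ range over the assignments of positions to $L$. By (1), the numbers $w_A$ form a probability distribution. For $w_A>0$, put
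$$p_t(j)=w_{A\cup\{(t,j)\}}/w_A,\qquad p_t(j,l)=w_{A\cup\{(t,j),(t+1,l)\}}/w_A.$$
By (1), the distribution $p_t(\cdot,\cdot)$ has marginals $p_t$ and $p_{t+1}$. If $(t,j)\in A$, then $p_t(j)=1$.

Start at one pair of $A$ and take $n$ steps with transition probabilities $p_t(j,l)/p_t(j)$. This walk is closed, visits $L$, and has step distributions $p_t(\cdot,\cdot)$. Averaging over $A$ and using (1) once for each city of $L$ gives the mean $u$.

Given a $k$-city inequality, choose $L$ to contain one city from each group. Every closed walk through $L$ has $d'$-length at least $\operatorname{tsp}(d')$, so $u$ satisfies the inequality. ∎

**Remark 1.** Level 1 gives exactly the doubly stochastic matrices $u$ with zero diagonal and $u_{jl}+u_{lj}\le1$. Necessity follows from (1). Conversely, put $w_{\{(t,j)\}}=1/n$. For $j\ne l$ and $s\ne0$, let $n\,w_{\{(t,j),(t+s,l)\}}$ equal $u_{jl}$ if $s=1$, $u_{lj}$ if $s=-1$, and $(1-u_{jl}-u_{lj})/(n-3)$ otherwise. Then (1) holds. By Proposition 1 with $k=2$, level 3 already implies all subtour elimination constraints. ∎

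## 2.2. Networks

A *network* is a connected undirected multigraph $G=(V,E)$ with each city placed at a vertex. The occupied vertices are *terminals*. Each edge $e$ has two opposite arcs, $a$ and $-a$.

For a vector $x$ on arcs, put $x_e=x(a)+x(-a)$. A *cost* is a nonnegative vector $c$ on arcs. For a subgraph or edge set $H$, put $c(H)=\sum_{e\in H}c_e$.

A *tour* of the network is a nonnegative integer circulation whose support connects the terminals. Let $\tau(c)$ be the least cost of a tour. It is attained by a closed walk through the terminals.

A *routing* of $u$ sends $u_{jl}$ units along one path from city $j$ to city $l$, for every ordered pair. It is a nonnegative circulation $x$ in $G$. If $u\in P_k$, then
$$c\cdot x\ge\tau(c)\qquad\text{whenever } c_e>0 \text{ for fewer than } k \text{ edges.} \tag{2}$$
Indeed, deleting those edges leaves at most $k$ components. The $c$-distances $d'$ between cities thus define a $k$-city inequality, and $c\cdot x\ge d'\cdot u\ge\operatorname{tsp}(d')=\tau(c)$.

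A *bond* is a minimal nonempty edge cut. In a connected graph, it is a cut whose two sides are connected. Every bond lies in a block, and the bonds of a block are bonds of the graph. The bonds of the contraction $G/F$ are the bonds of $G$ that avoid $F$. If $c$ vanishes on $F$, then contracting $F$ and deleting loops does not change $\tau(c)$.

# CHAPTER 3. Networks with Small Bonds

In this chapter we extend (2), with a small error, to all costs on networks with small bonds. No symmetry is assumed, and graphs have no loops.

## 3.1. Depth

A graph without edges has *depth* zero. The depth of a graph is the largest depth of its blocks. The depth of a block $H$ is $1+\min_e\operatorname{depth}(H-e)$. Deleting an edge from a graph lowers its depth by at most one.

The next proof is the cographic case of a lemma of Seymour on largest circuits; see Ding, Oporowski and Oxley (1995).

**Proposition 2.** *A graph whose bonds have at most $b$ edges has depth at most $b(b+1)/2$.*

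**Proof.** Let $D=\delta(S)$ be a largest bond of a block $H$. By induction on $b$, it suffices to show that every bond $D'$ of $H-D$ is smaller than $D$. We may assume that $D'$ divides $S$ into connected sets $A$ and $B$. Put $C=V(H)\setminus S$.

If both $A$ and $B$ have neighbors in $C$, then $\delta(A)$ is a bond of $H$ larger than $D'$, and we are done.

Otherwise, say $A$ has no neighbor in $C$. Since $H$ has no cut vertex, Menger's theorem gives two disjoint paths in $H[B]$, each from a neighbor of $A$ to a neighbor of $C$. Extend them to a partition of $B$ into connected sets $B_1,B_2$. Both $\delta(A\cup B_1)$ and $\delta(A\cup B_2)$ are bonds. Their sizes sum to $|D|+|D'|$ plus twice the number of edges between $B_1$ and $B_2$. Hence $|D|+|D'|<2|D|$. ∎

## 3.2. Sampling along a chain

Fix a terminal $o$. A *chain* consists of connected subgraphs $H_1,\dots,H_m$ and distinct vertices $v_0,\dots,v_m$, with $v_{i-1},v_i\in H_i$, such that:

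- $H_i$ and $H_{i+1}$ share only $v_i$, and nonconsecutive subgraphs are disjoint;
- no vertex of $C=\bigcup_iH_i$ other than $v_0,v_m$ equals $o$ or meets an edge outside $C$.

For $\lambda\in\mathbb R^m_+$, let $c^\lambda$ be obtained from $c$ by multiplying the costs in $H_i$ by $\lambda_i$. Random costs and multipliers below take finitely many values.

**Proposition 3.** *For every integer $q\ge1$ there is a random $\lambda\ge0$, with mean $\mathbf 1$ and at most $4q+2$ nonzero entries, such that always*
$$\tau(c^\lambda)\ge\tau(c)-2c(C)/q.$$

**Proof.** For $t\in\mathbb Z$, let $\varphi_i(t)$ be the least cost of a nonnegative integer flow in $H_i$, of net value $t$ from $v_{i-1}$ to $v_i$, whose support connects $v_{i-1}$, $v_i$ and the terminals in $H_i$. Put $a_i=\varphi_i(0)$ and $A=\sum_ia_i$. Using every arc once shows that $A\le c(C)$.

Let $d_i^+$ and $d_i^-$ be the forward and backward distances between $v_{i-1}$ and $v_i$ in $H_i$. Write
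$$\varphi_i(t)=|t|\,d_i^{\pm}+g_i(t),$$
using the sign of $t$. A flow of value $t$ contains $|t|$ paths, so $g_i(t)\ge0$. Adding a shortest path shows that $g_i$ does not increase as $t$ moves away from zero in either direction. Also, $g_i(0)=a_i$.

We can therefore divide the positive integers into at most $q$ intervals, on each of which $\sum_ig_i$ varies by at most $A/q$. Do the same for the negative integers. For each interval $J$, put $g_i(J)=\inf_{t\in J}g_i(t)$. By monotonicity, $\sum_ig_i(J)=\inf_{t\in J}\sum_ig_i(t)$.

Next divide $1,\dots,m$ greedily into consecutive *segments*, starting a new segment when the next index would take the sum of the $a_i$ above $A/q$. Each segment is a singleton or has sum at most $A/q$. Two consecutive segments have total above $A/q$, so there are at most $2q-1$ segments.

Consider the vectors $\lambda\ge0$ for which each of
$$\sum_i\lambda_i,\qquad\sum_i\lambda_id_i^+,\qquad\sum_i\lambda_id_i^-,\qquad\sum_i\lambda_ig_i(J),\qquad\sum_{i\in S}\lambda_ia_i$$
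has the same value as at $\lambda=\mathbf 1$, for all intervals $J$ and segments $S$. They form a polytope given by at most $4q+2$ equations and nonnegativity. Each vertex has at most $4q+2$ nonzero entries. Choose a random vertex with mean $\mathbf 1$.

Let $y$ be an optimal closed walk for $c^\lambda$. Let $y_i$ be its restriction to $H_i$, and let $Y$ be its cost outside $C$. All the $y_i$ have the same net value $t$. Within $y_i$, each terminal of $H_i$ is connected to $v_{i-1}$ or $v_i$, since the walk visits $o$. Replacing any of the $y_i$ by flows attaining $\varphi_i(t)$ leaves a tour.

*Case $t\ne0$.* Each $y_i$ connects its two ends, so $c\cdot y_i\ge\varphi_i(t)$. If $t\in J$, then
$$\sum_i\lambda_ig_i(t)\ge\sum_i\lambda_ig_i(J)=\sum_ig_i(J)\ge\sum_ig_i(t)-A/q.$$
Hence $\tau(c^\lambda)\ge Y+\sum_i\varphi_i(t)-A/q\ge\tau(c)-A/q$.

*Case $t=0$.* Put $f_i=\min\{a_i,c\cdot y_i\}$. Then $\tau(c)\le Y+\sum_if_i$ and $\tau(c^\lambda)\ge Y+\sum_i\lambda_if_i$.

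Call $i$ *open* if $y_i$ does not connect $v_{i-1}$ to $v_i$. If $i$ is not open, then $f_i=a_i$. The walk cannot reach from $o$ any subgraph strictly between the first and last open indices, so $f_i=0$ there.

Thus $\sum_{i\in S}(1-\lambda_i)f_i=0$ for every segment $S$ containing neither the first nor the last open index. For each of the at most two other segments, this sum is zero if $S$ is a singleton, and at most $\sum_{i\in S}a_i\le A/q$ otherwise. The loss is at most $2A/q$. ∎

## 3.3. Sampling the whole network

**Theorem 2 (Small Bonds).** *For every $b\ge1$ and $\gamma>0$ there is an integer $k$ with the following property. Let $F$ meet every bond of a network $G$ that has more than $b$ edges, and let $x$ be a routing of some $u\in P_k$. Then every cost $c$ that vanishes on $F$ satisfies*
$$\tau(c)\le c\cdot x+\gamma\,c(G).$$

**Proof.** In any network with a fixed terminal $o$, call a vertex of a subgraph $H$ an *attachment* if it equals $o$ or meets an edge outside $H$.

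*Claim.* Let $H$ be a subgraph that, considered by itself, is one block, with depth at most $h$ and at most $p$ attachments. For every cost $c$ there is a random cost $\tilde c$, equal to $c$ outside $H$ and nonzero on at most $(14q(p+2h))^h$ edges of $H$, such that
$$\mathbb E\tilde c=c,\qquad \mathbb E\,\tau(\tilde c)\ge\tau(c)-2h\,c(H)/q.$$

For $h=1$, the subgraph is one edge, and we take $\tilde c=c$. Otherwise choose $e$ so that $H-e$ has depth at most $h-1$. Since $H$ is a block, the blocks of $H-e$ are arranged in a path between the ends of $e$. Each has at most $p+2$ attachments.

At most $2p$ of these blocks contain an attachment of $H$. The others form at most $2p+1$ chains. Apply Proposition 3 to the chains in turn, at a total loss of at most $2c(H)/q$. Counting $e$ as one more block, the number of blocks with nonzero cost is then at most
$$(2p+1)(4q+3)\le14q(p+1).$$
Apply the induction hypothesis in turn to the blocks of $H-e$ with nonzero cost. Their expected total cost is at most $c(H)$, so the further expected loss is at most $2(h-1)c(H)/q$. This proves the claim.

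Now put $h=b(b+1)/2$, $q=\lceil2h/\gamma\rceil$ and $k=1+(14q(1+2h))^h$. For each block $B$ of $G/F$ with loops deleted, let $c_B$ agree with $c$ on $B$ and vanish elsewhere.

Contracting all edges outside $B$ makes $B$ a network. A tour induces a tour of each such network, and the sum of one tour from each is a tour of $G/F$. Hence $\tau(c)=\sum_B\tau(c_B)$.

By Proposition 2, the claim applies to the whole network $B$ with $p=1$. Extend the resulting $\tilde c_B$ by zero to $G$. By (2),
$$\tau(c_B)-\gamma c(B)\le\mathbb E\,\tau(\tilde c_B)\le\mathbb E\,\tilde c_B\cdot x=c_B\cdot x.$$
Summing over $B$ completes the proof. ∎

# CHAPTER 4. Removing Large Bonds

Dvořák and Sereni (2020) showed that deleting a small random fraction of the vertices of a graph of bounded treewidth can leave bounded treedepth. Romero, Wrochna and Živný (2019) used such deletion properties to analyze relaxations of constraint satisfaction problems. For tours we need a counterpart for contraction. Steps 2 and 3 below adapt ideas of Bojańczyk and Pilipczuk (2016), who studied paths of low congestion in tree decompositions.

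**Theorem 3 (Meeting All Large Bonds).** *For every $\omega\ge0$ and $\gamma>0$ there is an integer $b$ with the following property. Every multigraph of treewidth at most $\omega$ has a random edge set $F$ that contains each edge with probability at most $\gamma$ and always meets every bond with more than $b$ edges.*

We use a counting fact twice.

**Proposition 4.** *Suppose that $F$ meets every bond with more than $b$ edges. Color the vertices with two colors so that every edge of $F$ is monochromatic. If the two color classes induce $p$ components in total, then at most $pb$ edges are bichromatic.*

**Proof.** Extend spanning trees of the $p$ components to a maximal forest. This forest has fewer than $p$ bichromatic edges. Their fundamental cuts are bonds consisting of bichromatic edges, and together they contain every bichromatic edge. Each avoids $F$ and so has at most $b$ edges. ∎

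**Proof of Theorem 3.** We use induction on $\omega$; the case $\omega=0$ is trivial. Blocks can be treated separately, so let $G$ be a loopless block with at least two edges. Put $K=\lceil9\omega^2/\gamma\rceil$.

*Step 1: a decomposition.* There is a rooted binary tree whose leaves are the edges of $G$, with the following properties. The set $E_t$ of edges below a node $t$ is connected. Let $\partial_t$ be the set of vertices meeting both $E_t$ and its complement. For an internal node $t$ with children $t',t''$, the *bag* $X_t=\partial_{t'}\cup\partial_{t''}$ has at most $\omega+1$ vertices.

To build the tree, take a vertex elimination order of width $\omega$, and start with each edge as its own group. When $v$ is eliminated, merge, two at a time, all groups that meet $v$. The uneliminated vertices of each group form a clique in the filled graph. Hence all boundaries involved lie among $v$ and its at most $\omega$ later neighbors.

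The bags containing a vertex $v$ are those of the internal nodes of the subtree joining the leaves incident with $v$. The boundary of a leaf consists of both its ends. Since $G$ is a block, $|\partial_t|\ge2$ except at the root.

We now mark certain nodes, starting with the root. Let $s$ be a marked internal node. Call a node $t$ at or below $s$ *critical* if some two vertices of $\partial_s$ are not connected by $E_s\setminus E_t$. Let $\mathcal T_s$ consist of $s$ and the critical internal nodes below it. This is a subtree.

Mark the nodes outside $\mathcal T_s$ whose parents lie in $\mathcal T_s$, and call them the *parts* of $s$. Their edge sets partition $E_s$, and each is a leaf or is not critical. Continue with the internal parts. The *generation* of a marked node is its number of marked proper ancestors.

Let $J_s$ be the multigraph formed by placing a complete graph on $\partial_a$ for each part $a$ of $s$. Its vertex set contains $\partial_s$. An edge of $J_s$ belonging to $a$ can be replaced by a path in $E_a$. Conversely, a path in $E_s$ between vertices of $J_s$ gives a walk in $J_s$ through the same parts. In particular, $J_s$ is connected. The bags $X_t$, $t\in\mathcal T_s$, form a tree decomposition of $J_s$.

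*Step 2: the graphs $J_s$.* We construct a random $F_s\subseteq E(J_s)$ that contains each edge with probability at most $2/K$ and meets every bond with more than $b'$ edges. Here
$$z=(K+1)\omega^2(\omega+1),\qquad b'=z+(z+2)b_0,$$
and $b_0$ is the inductive bound for treewidth $\omega-1$ and probability $1/K$.

At the root, $J_s$ has at most $\omega(\omega+1)$ edges, and we take $F_s=\emptyset$. Any other $s$ is itself critical. For each node $t$ of $\mathcal T_s$ with no child in $\mathcal T_s$, let $Z_t$ consist of the edges of $J_s$ belonging to its two children. The sets $Z_t$ are connected, pairwise edge-disjoint, and have at most $\omega(\omega+1)$ edges each. Deleting any one of them separates two vertices of $\partial_s$. Let $Z$ be their union.

Every component of $J_s-Z$ has treewidth at most $\omega-1$. To see this, take $t\in\mathcal T_s$ and a lowest node $t_0$ of $\mathcal T_s$ at or below it. Take a path in $E_s$ between two vertices of $\partial_s$ that are separated by deleting $E_{t_0}$. Its first and last vertices meeting $E_t$ lie in $\partial_t\subseteq X_t$. They are also separated by deleting $E_{t_0}$, and hence lie in different components of $J_s-Z$. Thus no component contains a whole bag, which gives the bound on treewidth.

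Apply the induction hypothesis to $J_s-Z$, and put the resulting edges in $F_s$.

Next fix $v^*\in\partial_s$. Assign each $Z_t$ to a vertex $v\in\partial_s$ that it separates from $v^*$. This gives at most $\omega$ classes. In the class of $v$, fix a path $Q$ from $v^*$ to $v$ in $J_s$, and number the sets $Z_1,\dots,Z_m$ in the order of their first edges on $Q$. Let $U_j$ be the component of $J_s-Z_j$ containing $v^*$. Then
$$Z_i \text{ lies in } U_j \text{ for } i<j,\qquad Z_i\text{ is disjoint from }U_j\text{ for } i>j. \tag{3}$$

The first assertion follows from the numbering. For the second, suppose that $i>j$ and $Z_i$ meets, and therefore lies in, $U_j$. Consider the last edge of $Q$ in $Z_i\cup Z_j$. If it is in $Z_i$, then $v\in U_j$. If it is in $Z_j$, then $Z_j$ and the two ends of $Q$ connect $v^*$ to $v$ avoiding $Z_i$. Both are contradictions.

In each class, choose a uniform residue modulo $K$, and add to $F_s$ all $Z_j$ whose indices have that residue. Call these indices *chosen*.

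Let $D$ be a bond of $J_s$ avoiding $F_s$, and color its two sides. A chosen $Z_j$ is monochromatic. The other color class is connected and avoids its vertices. Hence $D$ lies in a single component of $J_s-Z_j$.

In each class, let $j^+$ be the first chosen index for which $D$ lies in $U_{j^+}$, or $m+1$ if there is none. Let $j^-$ be the last chosen index below $j^+$, or $0$ if there is none. Let $Z^*$ be the union, over all classes, of the $Z_i$ with $j^-\le i\le j^+$. Since $j^+-j^-\le K$, we have $|Z^*|\le z$.

By (3), every remaining $Z_i$ lies in a component of $J_s-Z^*$ with no edge of $D$. The components of $J_s-Z^*$ that meet $D$ are therefore components of $J_s-Z$. Deleting $Z^*$ splits the two color classes into at most $z+2$ connected sets. Proposition 4 gives $|D|\le z+(z+2)b_0=b'$.

*Step 3: random connections.* Let $a$ be a marked node, and let $v,v'\in\partial_a$ be distinct. There is a random set $Q_a(v,v')\subseteq E_a$ connecting $v$ to $v'$ that contains each edge $e$ with probability at most $2^{-i}$, where $i$ counts the marked nodes strictly between $a$ and $e$.

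For a leaf, take its edge. Otherwise consider the incidence graph between the vertices of $J_a$ and the parts of $a$. No internal part separates $v$ from $v'$, because such parts are not critical. Give the internal parts capacity one and everything else infinite capacity. By the max-flow min-cut theorem, there are two paths from $v$ to $v'$ sharing no internal part. Choose one uniformly, and recurse independently within each part on it.

*Step 4: the set $F$.* Choose one more uniform residue modulo $K$. For each marked internal node $s$ whose generation has this residue, replace $F_s$ by all of $E(J_s)$. Then, for every $s$ and every edge $vv'\in F_s$, belonging to part $a$ say, put an independent copy of $Q_a(v,v')$ in $F$. Summing over the marked nodes $a$ at or above an edge $e$ gives
$$\Pr[e\in F]\le\binom{\omega+1}{2}\frac3K\Bigl(1+1+\frac12+\frac14+\cdots\Bigr)\le\frac{9\omega^2}{K}\le\gamma.$$

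Let $D$ be a bond of $G$ avoiding $F$, and color its two sides. Every edge of every $F_s$ is monochromatic. Let $s_0$ be the lowest marked node with $D\subseteq E_{s_0}$. Call a marked node $a$ strictly below $s_0$ *active* if $E_a$ meets $D$.

The boundary of an active node has both colors. Otherwise one connected color class would meet $E_a$ but avoid $\partial_a$, forcing $D\subseteq E_a$.

The color classes induce at most $\omega+2$ components in any $J_s$. Indeed, a color absent from $\partial_s$ gives at most one component, while for a color present in $\partial_s$ every component meets $\partial_s$.

By Proposition 4 and Step 2, each $s$ has at most $(\omega+2)b'$ active parts. It has none if its generation has the chosen residue. Therefore $|D|\le((\omega+2)b')^K$, and we take this number as $b$. ∎

Demaine, Hajiaghayi and Kawarabayashi (2011) proved the following. For every $\sigma$ and $m\ge2$, the edges of any $K_\sigma$-minor-free graph can be divided into $m$ classes so that contracting any one class leaves treewidth $O_\sigma(m)$. Contract a uniformly chosen class with $m\ge2/\gamma$, and then apply Theorem 3 with $\gamma/2$. This gives:

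**Corollary 1.** *Theorem 3 also holds for $K_\sigma$-minor-free graphs, with $b$ depending only on $\sigma$ and $\gamma$.*

# CHAPTER 5. Symmetric Problems

In this chapter, $\ell(H)$ denotes the total edge length of $H$. We use two published results on spanners, valid for each $\eta\in(0,1)$.

- In class (b), there is a graph on the cities, with edge lengths $d$, that preserves all distances within a factor $1+\eta$ and has length at most $\Lambda(\kappa,\eta)$ times that of a minimum spanning tree (Gottlieb, 2015; Borradaile, Le and Wulff-Nilsen, 2019).
- In class (c), there is a subgraph that preserves distances between cities within a factor $1+\eta$ and has length at most $\Lambda(\sigma,\eta)$ times that of a minimum Steiner tree for the cities (Cohen-Addad, Filtser, Klein and Le, 2020, Theorem 1).

Both trees have length at most $\operatorname{tsp}(d)$.

## 5.1. Doubling metrics

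Let $V$ be the set of cities in class (b), with cities at distance zero identified. Assume that $\kappa\ge2$ is an integer and that balls $B(v,r)$ are closed. We adapt the separation into sparse and dense regions used by Bartal, Gottlieb and Krauthgamer (2012).

Choose nested sets $N_i$, $i\in\mathbb Z$, as follows. For very negative $i$, let $N_i=V$. Let $N_i$ be a maximal subset of $N_{i-1}$ with pairwise distances above $2^i$. Fix $\eta\le1/8$ and put $L=2/\eta+4$. Call an edge *admissible* if, for some $i$, its ends lie in $N_i$ and its length is at most $L2^i$.

Any two points at distance $\rho$ are joined by a walk of admissible edges of length at most
$$(1+8\eta)\rho\le2\rho. \tag{4}$$
To see this, take $\eta\rho/2<2^i\le\eta\rho$. Move from each point through successive sets up to $N_i$, at length at most $2^{i+1}$, and join the two points reached.

Distinct ends of admissible edges longer than $r/4$ are more than $r/(4L)$ apart. A ball of radius $3r$ therefore contains at most
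$$P=\kappa^{\lceil\log_2(24L)\rceil}$$
such ends.

**Theorem 4 (Reduction to Bounded Treewidth).** *For every $\gamma\in(0,1]$ there is $\omega=\omega(\kappa,\eta,\gamma)$ with the following property. For every simple graph $H$ on $V$ with admissible edges, there are a partition $\Pi$ of $V$ and a graph $M$ on $V$ such that:*

- *each class of $\Pi$ lies in one component of $M$;*
- *$\ell(M)\le\gamma\ell(H)$;*
- *the graph $H/\Pi$, obtained by identifying each class, has treewidth at most $\omega$.*

**Proof.** Let $\mu_H(v,r)$ be the total length of the edges of $H$ inside $B(v,r)$. Call $H$ *$K$-sparse* if $\mu_H(v,r)\le Kr$ for all $v$ and $r>0$.

*Step 1: separators.* For any $v$ and $r>0$, there is $t\in[r,2r)$ such that the set $Q$ of vertices of $B(v,t)$ with a neighbor outside this ball satisfies
$$|Q|\le P+\mu_H(v,3r)/r. \tag{5}$$
Edges longer than $r/4$ account for at most $P$ vertices. Any other edge $e$ leaving the ball lies in $B(v,3r)$, and it leaves with probability at most $\ell(e)/r$ for uniform $t$.

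*Step 2: sparse graphs.* Let $H$ be $K'$-sparse, with $K'$ an integer. Put $s=P+3K'$ and $N=2\kappa^2(s+1)$. We show that $H$ has treewidth less than $N+s$.

Given a set $X$ of $N$ vertices, take a ball $B(v,r)$ of least radius containing at least $s+1$ of them. By doubling and minimality, $B(v,2r)$ contains at most $\kappa^2s$ of them. By (5), there is a set $Q$ of at most $s$ vertices such that every component of $H-Q$ has at most $N-s-1$ vertices of $X$.

The usual recursion now gives a tree decomposition. Given a set $U$ with fewer than $N$ outside neighbors, extend those neighbors by vertices of $U$ to a set $X$ of size $N$. If there are too few vertices, use one bag. Otherwise use the bag $X\cup(Q\cap U)$, and recurse on the components of $H[U\setminus(X\cup Q)]$. Each has fewer than $N$ outside neighbors.

*Step 3: dense regions.* Put $\theta=\gamma/4$. Choose an integer $j$ with $16\kappa^42^{-j}\le\theta$, and then an integer $K\ge\max\{P^2,8\kappa^j/\theta\}$. Let $\omega$ be the number $N+s$ of Step 2 for $K'=\kappa^4K$.

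We use induction on $\ell(H)$, which takes finitely many values. If $H$ is $K$-sparse, take singleton classes and no edges in $M$.

Otherwise take $v$ and the least $r$ with $\mu_H(v,r)>Kr$. Cover $B(v,3r)$ by $\kappa^4$ balls of radius $r/4$. Each edge of length at most $r/4$ in $B(v,3r)$ lies in one of the concentric balls of radius $r/2$. The longer edges have at most $P$ ends. By minimality of $r$,
$$\mu_H(v,3r)\le\kappa^4Kr/2+3P^2r\le\kappa^4Kr.$$

Take $S=B(v,t)$ and $Q$ from Step 1, and let $E_0$ be the set of edges inside $S$. Then $|Q|\le2\kappa^4K$ and $Kr<\ell(E_0)\le\kappa^4Kr$. The graph $(S,E_0)$ is $\kappa^4K$-sparse: use minimality for radii below $r$, and the bound on $\ell(E_0)$ for the others. After $Q$ is identified to one vertex, it has treewidth at most $\omega$.

Cover $S$ by $\kappa^j$ balls of radius $2r/2^j$. Connect the points of $Q$ within each ball by a star, and then connect the stars. The length used is at most
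$$4r(2\kappa^4K2^{-j}+\kappa^j)\le\theta Kr.$$
By (4), there is a connected admissible graph $T$ containing $Q$ with $\ell(T)\le2\theta\ell(E_0)$. If $Q$ is empty, take $T$ empty.

The graph $H'=(H-E_0)\cup T$ has length at most $\ell(H)-(1-2\theta)\ell(E_0)$. Obtain $\Pi'$ and $M'$ for $H'$ by induction, and put $M=M'\cup T$. Since $2\theta\le\gamma(1-2\theta)$, we have $\ell(M)\le\gamma\ell(H)$.

Merge the classes of $\Pi'$ that meet $T$. This contracts edges of $H'/\Pi'$ and does not raise its treewidth. Then make each vertex of $S\setminus Q$ a singleton, and call the resulting partition $\Pi$.

The graph $H/\Pi$ is the union of a subgraph of the merged quotient and the graph $(S,E_0)$ with $Q$ identified. They share at most one vertex, so $H/\Pi$ has treewidth at most $\omega$. ∎

## 5.2. Proof of Theorem 1 for classes (b) and (c)

By Proposition 1, only the first inequality remains. Put $Z=\operatorname{tsp}(d)$. Choose $\eta\le1/8$ so that $\alpha=(1+\eta)(1+8\eta)\le1+\varepsilon/2$.

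Take a connected spanner $H$. In class (b), make it admissible using (4). It preserves distances between cities within the factor $\alpha$, and $\ell(H)\le\Lambda Z$, where $\Lambda\ge1$ depends only on $\eta$ and the class. We may assume $\varepsilon<1$, and we put $\gamma=\varepsilon/(12\Lambda)$.

In class (b), let $G=H/\Pi$ and $M$ be given by Theorem 4. In class (c), let $G=H$ and $M=\emptyset$. Give both arcs of each edge of $G$ its length as cost, and call this cost $c$. By Theorem 3 or Corollary 1, there is a set $F$ with $\ell(F)\le\gamma\Lambda Z$ that meets all bonds larger than a constant $b$. Let $k$ be given by Theorem 2, and let $c'$ be $c$ with the costs on $F$ set to zero.

With symmetric costs, some optimal closed walk uses each edge at most twice. Apply this in $H\cup M$ with $M$ and $F$ free of cost. Since $M$ connects each class of $\Pi$, we obtain
$$Z\le\tau(c')+2\ell(M)+2\ell(F)\le\tau(c')+4\gamma\Lambda Z.$$

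Route $u\in P_k$ along shortest paths of $G$. The routing $x$ has $c\cdot x\le\alpha\,d\cdot u$. Since $c(G)\le2\Lambda Z$, Theorem 2 gives
$$Z\le\alpha\,d\cdot u+6\gamma\Lambda Z\le(1+\varepsilon/2)\,d\cdot u+\varepsilon Z/2.$$
Thus $d\cdot u\ge(1-\varepsilon)Z$. ∎

# CHAPTER 6. Asymmetric Planar Problems

The last argument fails for asymmetric costs. A tour of $G/F$ may need many traversals of an edge of $F$ in one direction, and reversing parts of the tour to cancel them changes its cost.

We will instead combine several tours, following different ones in different regions, so that the extra flow on $F$ stays bounded. The idea is analogous to lamination in the calculus of variations.

## 6.1. A directed spanner

In class (a), take the underlying simple planar graph and give each arc $(j,l)$ the cost $c(j,l)=d_{jl}$. This preserves all distances. Put $B=1+\beta$ and $Z=\operatorname{tsp}(d)$. Each arc $a$ of an edge $e$ satisfies
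$$c_e\le B\,c(a). \tag{6}$$
The following is the planar construction of Althöfer et al. (1993), in the form used by Klein (2008), applied once in each direction.

**Proposition 5.** *For $\eta\in(0,1)$, there is a connected spanning subgraph $G$ with $c(G)\le(3B^2/\eta)Z$ in which all directed distances are at most $1+\eta$ times their values in $d$.*

**Proof.** Take a spanning tree $T$ within the support of an optimal closed walk. By (6), $c(T)\le BZ$. Number the corners of the walk around $T$ consecutively. Each nontree edge joins two corners and so defines an interval. By planarity, two such intervals are nested or have disjoint interiors.

Maintain a directed walk from the first corner to the last, initially following $T$. Process the intervals in order of increasing size. Both end corners of the interval being processed are still on the walk. If the portion between them costs more than $1+\eta$ times the forward arc of the nontree edge, keep that arc and substitute it for the portion.

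Each kept arc $a$ lowers the cost of the walk by at least $\eta c(a)$. The kept arcs therefore cost at most $c(T)/\eta$ in total. Repeat the process in the backward direction.

Let $G$ consist of $T$ and all edges with a kept arc. Every omitted arc has a substitute within the factor $1+\eta$. By (6), $c(G)\le(1+2B/\eta)c(T)\le(3B^2/\eta)Z$. ∎

## 6.2. A random selection rule

Fix positive integers $m$ and $K$. We need a function on $\mathbb R^m$ that locally follows one coordinate but stays near the average of all coordinates. A bar denotes the average over $i=1,\dots,m$.

Choose $\theta_1,\dots,\theta_m$ uniformly from $[0,mK)$ and $\nu$ uniformly from $\{0,\dots,m-1\}$, all independently. For $h\in\mathbb R^m$, put
$$N_h(t)=\sum_{i=1}^m\Bigl\lfloor\frac{t-h_i-\theta_i}{mK}\Bigr\rfloor,\qquad \Psi(h)=\min\{t:N_h(t)\ge\nu\}.$$
The function $N_h$ jumps at the points of the progressions $\Gamma_i(h)=h_i+\theta_i+mK\mathbb Z$. For fixed $h$, these are almost surely disjoint. Then $\Psi(h)$ lies in exactly one of them, whose index we call the *label* $I(h)$.

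For a segment $h^s=h+s\Delta$, $0\le s\le1$, say that a *collision* occurs if $\Gamma_{I(h)}(h^s)=\Gamma_j(h^s)$ for some $s$ and some $j\ne I(h)$.

**Proposition 6.** *For fixed $h$ and $\Delta$, the following hold, apart from events of probability zero.*

*(i) $0\le\Psi(h)-\bar h\le3mK$.*

*(ii) Given $\theta$, the label $I(h)$ is uniform.*

*(iii) $\Psi(h+\Delta)-\Psi(h)=\int_0^1\Delta_{I(h^s)}\,ds$. If there is no collision, the label is constant on the segment.*

*(iv) A collision has probability at most $\frac{2}{mK}\sum_i|\Delta_i|$.*

**Proof.** At $t=\Psi(h)$ we have $N_h(t)=\nu$. Hence $\nu\le(t-\bar h-\bar\theta)/K<\nu+m$, which gives (i).

The $m$ values of $\nu$ select $m$ consecutive jumps, one from each progression. This gives (ii).

The function $\Psi$ is nondecreasing in each coordinate, and $\Psi(h+t\mathbf 1)=\Psi(h)+t$. It is therefore continuous. Along the segment, two progressions coincide for only finitely many $s$. As long as the selected progression meets no other, every term of $N_{h^s}$ is constant at the selected point as that point moves with its progression. That point thus remains selected, which gives (iii).

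Two fixed progressions $i,j$ meet along the segment with probability at most $|\Delta_i-\Delta_j|/(mK)$. By (ii), a collision has probability at most
$$\frac1m\sum_{i,j}\frac{|\Delta_i-\Delta_j|}{mK}\le\frac2{mK}\sum_i|\Delta_i|.\qquad∎$$

## 6.3. Combining tours of a contracted network

Let $G$ be a plane network in which every vertex is a terminal, and let $F\subseteq E$. A *tour modulo $F$* is a nonnegative real vector $y$ on the arcs of $E\setminus F$ such that:

- $y$ is a circulation in $G/F$;
- every bond avoiding $F$ contains an arc $a$ with $y(a)\ge1$.

For an integer $q\ge4$, define $M_0=1$ and $M_{j+1}=q^6M_j^5$.

**Theorem 5 (Restoring Contracted Edges).** *Let $x$ be a nonnegative circulation in $G$. Suppose that, outside $F$, it is the mean of a random tour $y$ modulo $F$ with finitely many values. Then every cost $c$ satisfies*
$$\tau(c)\le c\cdot x+\frac{17}{q}\sum_{e\in E}c_e(1+x_e)+M_q\,c(F).$$

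**Proof.** The ranges $(M_j,M_{j+1}]$, $0\le j<q$, are disjoint. Hence for one of them, say $(M,M']$, the numbers $\mu_e=\mathbb E\bigl[y_e\,\mathbf 1\{M<y_e\le M'\}\bigr]$ satisfy
$$\sum_{e\notin F}c_e\mu_e\le\frac1q\sum_ec_ex_e. \tag{7}$$
Put $K=qM$ and $m=K^2$, so that $M'=qm^2K$.

*Step 1: potentials.* Draw independent copies $y^1,\dots,y^m$ of $y$. For an arc vector $y$, write $\hat y(a)=y(a)-y(-a)$ for its net flow. For a function $\psi$ on faces, let $\nabla\psi(a)$ be its value on the left of $a$ minus its value on the right. In a connected plane graph, the net flows of circulations are exactly the functions $\nabla\psi$.

Each $\hat y^i$ extends over $F$ to the net flow of a circulation in $G$. Thus there is a function $h_i$ on faces with $\nabla h_i=\hat y^i$ outside $F$. Put $h=(h_1,\dots,h_m)$. Draw the selection rule independently of the samples. Give each face $f$ the label $I(h(f))$ and the value
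$$\psi(f)=\Psi(h(f))-\overline{h(f)}\in[0,3mK].$$

For each edge $e\notin F$, order its two faces in advance, and consider the segment between their vectors $h(f)$. Its direction satisfies $|\Delta_i|\le y^i_e$. Let $I$ be the label at its start. We call $e$

- *heavy* if some $y^i_e>M'$;
- *colliding* if it is not heavy and its segment has a collision;
- *regular* otherwise.

Both faces of a regular edge have label $I$, and on its arcs $\nabla\psi=\hat y^I-\hat{\bar y}$.

*Step 2: a connected circulation.* On the arcs of regular edges, put
$$y'(a)=y^I(a)+\bigl(x(a)-\bar y(a)\bigr)^++\bigl(\bar y(-a)-x(-a)\bigr)^+.$$
On all other arcs, including those of $F$, put
$$y'(a)=x(a)+1+(\nabla\psi(a))^+.$$
In both cases the net flow is $\hat x+\nabla\psi$. Hence $y'$ is a nonnegative circulation in $G$.

Every bond $D$ contains an arc with $y'(a)\ge1$. This is clear unless all its edges are regular. In that case $D$ avoids $F$. It is also a cycle of the dual graph, so all its faces have the same label $i$. Then $y'\ge y^i$ on $D$, and $y^i$ supplies the required arc.

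The arcs with $y'(a)\ge1$ therefore connect all vertices. Impose lower bound one on these arcs and zero on the others. By integrality of minimum cost circulations,
$$\tau(c)\le c\cdot y'. \tag{8}$$

*Step 3: the expected cost.* Fix an arc $a$ of an edge $e\notin F$. We bound the contribution of each type of edge to $\mathbb E[y'(a)-x(a)]$.

Put $\zeta_i=y^i_e\mathbf 1\{M<y^i_e\le M'\}$, which has mean $\mu_e$. If $e$ is not heavy, then $y^i_e\le M+\zeta_i$ for all $i$. By Markov's inequality and Proposition 6(iv),
$$\Pr[\text{heavy}]\le mx_e/M',\qquad\Pr[\text{colliding}]\le2x_e/K.$$

If $e$ is heavy, then $y'(a)-x(a)\le1+3mK$. The contribution is at most
$$4m^2Kx_e/M'=4x_e/q.$$

If $e$ is colliding, Proposition 6(iii) gives
$$y'(a)-x(a)\le1+2M+\int_0^1\zeta_{I(h^s)}\,ds+\bar\zeta.$$
Each label is uniform given the samples, so each of the last two terms has mean $\mu_e$. The contribution is at most
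$$3M\cdot2x_e/K+2\mu_e=6x_e/q+2\mu_e.$$

If $e$ is regular, then
$$y'(a)-x(a)=\bigl(y^I(a)-\bar y(a)\bigr)+\bigl(\bar y(a)-x(a)\bigr)^++\bigl(\bar y(-a)-x(-a)\bigr)^+. \tag{9}$$
The first term has mean zero given the samples, and heaviness depends only on the samples. Its contribution is therefore
$$\mathbb E\bigl[(\bar y(a)-y^I(a))\mathbf 1\{\text{colliding}\}\bigr]\le M\cdot2x_e/K+\mu_e=2x_e/q+\mu_e.$$

For the second term, when $e$ is not heavy, $\bar y(a)$ is at most $\bar\zeta$ plus the average of the independent variables $y^i(a)\mathbf 1\{y^i_e\le M\}$. This average has mean at most $x(a)$ and standard deviation at most $M/\sqrt m=1/q$. So the second term of (9) contributes at most $1/q+\mu_e$, and so does the third.

Altogether,
$$\mathbb E[y'(a)-x(a)]\le\frac{2+12x_e}{q}+5\mu_e.$$
On $F$ we always have $y'(a)-x(a)\le1+3mK\le M'\le M_q$. Multiply by $c(a)$, sum over the arcs, and use (7) and (8). ∎

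The constant $M_q$ does not depend on $F$ or on the bonds of $G/F$. We may therefore choose $q$ first and make $F$ cheap afterwards.

## 6.4. Proof of Theorem 1 for class (a)

Assume $\varepsilon<1$. Put $\eta=\varepsilon/3$ and $\Lambda=3B^2/\eta$, and take $G$ from Proposition 5. Choose $q\ge4$ and then $\gamma\in(0,1]$ so that
$$\frac{17(3\Lambda+2B)}{q}\le\eta,\qquad\gamma\Lambda(1+M_q)\le\eta.$$
By Corollary 1, some $F$ with $c(F)\le\gamma\Lambda Z$ meets every bond larger than a constant $b$. Take $k$ from Theorem 2 for $b$ and $\gamma$. It depends only on $\varepsilon$ and $\beta$.

Let $u\in P_k$. We may assume $d\cdot u\le Z$. Route $u$ along shortest paths of $G$, obtaining $x$ with $c\cdot x\le(1+\eta)d\cdot u\le2Z$. Let $x'$ be $x$ with $\gamma$ added on every arc. This is again a circulation. Theorem 2 says that
$$\tau(c')\le c'\cdot x'\qquad\text{for every cost } c' \text{ vanishing on } F. \tag{10}$$

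Restrict all tours of $G$ to the arcs outside $F$, take their convex hull, and add the nonnegative orthant. This set is a polyhedron, because a set of nonnegative integer vectors has finitely many minimal elements. By (10) and separation, it contains the restriction of $x'$.

Thus, outside $F$, the vector $x'$ is a convex combination of restricted tours plus a nonnegative remainder. The remainder is a circulation in $G/F$. Adding it to each restricted tour expresses $x'$, outside $F$, as the mean of a random tour modulo $F$.

By (6), $\sum_ec_ex_e\le B\,c\cdot x\le2BZ$. Hence $\sum_ec_e(1+x'_e)\le(3\Lambda+2B)Z$. Theorem 5, applied to $x'$, gives
$$Z\le\tau(c)\le c\cdot x+\gamma\Lambda Z+\frac{17(3\Lambda+2B)}qZ+M_q\gamma\Lambda Z\le d\cdot u+3\eta Z.$$
So $d\cdot u\ge(1-\varepsilon)Z$. With Proposition 1, this completes the proof of Theorem 1. ∎

**Corollary 2.** *For fixed $\beta$ and $\varepsilon>0$, the optimal tour length of a rational instance in class (a) can be computed within a factor $1+\varepsilon$ in deterministic polynomial time.*

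**Proof.** Solve the linear program (1) at the level given by Theorem 1 for accuracy $\varepsilon/(1+\varepsilon)$. ∎

# CHAPTER 7. Finale

## 7.1. Conclusions

The first level of RLT on the quadratic assignment formulation adds only the two-city subtour constraints, and the third implies all subtour constraints. On each class of Theorem 1, a fixed level comes within any prescribed relative error of the optimum. The multiplications use only the assignment structure, and the distances enter only through the objective function.

The proofs use nothing from RLT beyond nonnegativity, flow conservation and the $k$-city inequalities. They therefore also give a worst-case guarantee for local cuts.

## 7.2. Extensions

The level obtained is an iterated exponential in $1/\varepsilon$, so Theorem 1 makes no claim about practical computation. It would be useful to know whether a level polynomial in $1/\varepsilon$ suffices.

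In the asymmetric case we needed planarity, a bound on asymmetry, and every vertex to be a city. We have not removed any of these assumptions. Theorems 2 and 5 hold for arbitrary directed costs, but their error terms charge both directions of each edge, and the bound on asymmetry is what makes those terms small. An extension to directed doubling or minor-free problems would need both a directed spanner and a replacement for the face potentials.
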